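# ITERATED LOGARITHMS IN PLUG-IN SUPPORT ESTIMATION

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density that is continuous and positive on a compact support with $C^1$ boundary, and not constant on that boundary. We ask how fast a level set of a kernel estimator can approach the support, in expected measure of the symmetric difference. The kernels (nonnegative, radial and asymptotically local) and the levels are nonrandom but otherwise arbitrary, and may depend on $f$.

The best rate is $(\log\cdots\log n/n)^{1/d}$. The number of logarithms is given by an explicit index of $f$ and can be any positive integer. This holds whenever the index is not one of $2,4,8,\dots$, and also at these values if $d\ge3$, the boundary is $C^2$ and $f$ is Lipschitz. The usual kernels never get beyond one logarithm. For $d\ge2$, a $C^2$ boundary and Lipschitz $f$, kernels with negative values beat all these rates.

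*Key words and phrases.* Support estimation, kernel density estimators, plug-in rules, multiscale kernels, iterated logarithms.

## 1. Introduction.

**1.1. The problem: background and motivation.** Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ with compact support $S$. Cuevas and Fraiman (1997) studied the *plug-in estimator*

$$S_n=\{\hat f_n>\alpha_n\},\qquad \hat f_n(x)=\frac1n\sum_{i=1}^nK_n(x-X_i).\tag{1}$$

Usually $K_n=K_{h_n}$, where $K_h(u)=h^{-d}K(u/h)$. For $\alpha_n=0$ and $K$ uniform on a ball, $S_n$ is the union of balls of Devroye and Wise (1980). Our criterion is the risk

$$R_n=E\,d_\mu(S_n,S)=E\,\mu(S_n\Delta S),$$

where $\mu$ is Lebesgue measure.

Suppose that $f$ is bounded away from zero on $S$ and that the boundary is regular. The known rate for (1) is then $(\log n/n)^{1/d}$. See Korostelev and Tsybakov [(1993), Theorem 7.2.2] for the union of balls, and Cuevas and Fraiman [(1997), Theorem 2] for positive levels. The latter authors also show that this rate cannot be improved in the Hausdorff metric $d_H$ when $\alpha_n=0$ and $K$ has compact support. They observe that the level is often asymptotically irrelevant.

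Biau, Cadre and Pelletier (2008) give exact asymptotics for the union of balls. Rigollet and Vert (2009) and Patschkowski and Rohde (2016) study the optimality of plug-in rules for level sets and for supports, under Hölder conditions on the density. For smooth boundaries, faster rates are available from estimators that are not of type (1) [Mammen and Tsybakov (1995), Rodríguez-Casal (2007)].

This leaves a question about the method itself. *For a given density, what is the best rate that (1) can achieve if both the kernel and the level are chosen freely?* We know of no previous treatment. The nearest analogues concern the denoising of images with edges. There, Maleki, Narayan and Baraniuk (2012) bound the squared error of all linear filters, and Arias-Castro and Donoho (2009) improve on median filtering by applying it at two scales in succession.

**1.2. Optimizing over kernels: our results.** Put

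$$L_0=n,\qquad L_{j+1}=\log L_j,\qquad r_j=(L_j/n)^{1/d}.$$

Thus $r_1$ is the classical rate and $r_2=(\log\log n/n)^{1/d}$. Let $f$ be continuous and positive on $S$, with $\partial S$ of class $C^1$, and write

$$a_0=\min_Sf,\qquad a=\min_{\partial S}f,\qquad b=\max_{\partial S}f.$$

When $a<b$, define the *index*

$$\rho=\frac{b\,(2a_0-a)}{a_0\,(b-a)}.$$

We prove that the best rate among nonnegative, radial, asymptotically local kernels is $r_k$, where $k$ is the least positive integer with $2^k>\rho$. The critical values $\rho=2,4,8,\dots$ need additional assumptions. If $a_0=a$, the rate gains one more logarithm each time $b/a$ falls below one of the numbers

$$2,\quad \tfrac43,\quad \tfrac87,\quad \tfrac{16}{15},\ \dots.$$

The mechanism is the following. Measure the mass of the kernel in units of the level. To avoid gaps deep inside $S$, the kernel needs mass $1/a_0$ at distances of order $r_1$ or more. Near $\partial S$ half of this mass is wasted outside $S$, and a second window must make up the loss. That window serves only a strip of width $r_1$, so radius $r_2$ suffices. It is in turn half wasted in a strip of width $r_2$, and so on. The accumulated masses are

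$$m_0=0,\qquad m_1=\frac1{a_0},\qquad m_{j+1}=\frac1a+\frac{m_j}2\quad(j\ge1).\tag{2}$$

A point just outside $S$ sees half of the accumulated mass. It is therefore wrongly accepted once $m_j>2/b$, and the process stops there. The lower bound shows that no kernel in the class avoids this recursion.

Section 2 contains the exact rates and their consequences for fixed kernels. Section 3 treats signed kernels. Section 4 discusses the assumptions and the cases left open.

## 2. Exact $d_\mu$-convergence rates.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We write $\tau(x)$ for the signed distance from $x$ to $\partial S$, positive outside $S$, and $\nu(z)$ for the outer unit normal at $z\in\partial S$.

We use Bernstein's inequality in the following form. If independent centered variables are bounded by $B$ in absolute value and their variances add up to $V$, then their sum exceeds $y>0$ with probability at most $\exp\{-y^2/(2V+2By/3)\}$.

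**2.1. Arbitrary nonnegative kernels.** The assumptions on the density are these.

(S1) $S$ is compact and, near each boundary point, is the subgraph of a $C^1$ function in suitable coordinates. The density is continuous and positive on $S$, and zero elsewhere.

(S2) In addition, $\partial S$ is of class $C^2$ and $f$ is Lipschitz on $S$.

Under (S1) we have $\mu\{|\tau|\le s\}=O(s)$ as $s\to0$.

DEFINITION 1. A nonrandom sequence of probability densities $K_n$ and levels $\alpha_n\ge0$ is a *regular rule* if it satisfies the following two conditions.

(K1) For every $\varepsilon>0$, $\int_{\|u\|>\varepsilon}K_n\le\varepsilon\alpha_n$ for all large $n$.

(K2) Either all $K_n$ are radial, or all $K_n$ are even and, for every unit vector $e$, the set $\{z\in\partial S:\langle\nu(z),e\rangle=0\}$ has zero surface measure.

Condition (K1) says that the rule is asymptotically local. It holds whenever the supports of the $K_n$ shrink to the origin. No boundedness, monotonicity or scaling structure is required. We call a rate *optimal* if some regular rule attains it and no regular rule has a risk of smaller order along any subsequence.

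THEOREM 1. *Assume* (S1), *let $k\ge1$, and let $m_j$ be given by* (2).

(a) *If $m_k>2/b$, then $\liminf R_n/r_k>0$ for every regular rule.*

(b) *If $m_{k-1}<2/b$, then $R_n=O(r_k)$ for some regular rule with smooth, radial, compactly supported kernels.*

(c) *The conclusion of* (b) *also holds when $m_{k-1}=2/b$, provided that $a<b$,* (S2) *holds, and one of the following is true:*

- *$d\ge3$;*
- *$d=2$ and, for some $\gamma>0$, the set $\{z\in\partial S:f(z)>b-s\}$ has length $O(s^\gamma)$ as $s\to0$.*

*In particular, let $a<b$ and let $k$ be the least positive integer with $2^k>\rho$. Then $r_k$ is the optimal rate if $\rho\notin\{2,4,8,\dots\}$, and for every $\rho$ under the conditions in* (c).

The last assertion follows from (a)–(c) and the formula

$$m_j=\frac2a-2^{1-j}\Big(\frac2a-\frac1{a_0}\Big),\qquad j\ge1,\tag{3}$$

which shows that $m_j-2/b$ has the sign of $2^j-\rho$.

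Part (a) rests on two lemmas. The first says that, on average, points very near the boundary see half of a kernel. We write $\operatorname{ave}_W$ for the Lebesgue average over $W$.

LEMMA 1. *Assume* (S1). *Let $p\in\partial S$ and $\varepsilon>0$. There are $\kappa,\delta>0$ and, for all small $t>0$, sets $W_t^-\subset S$ and $W_t^+\subset S^c$ of measure $\kappa t$ with the following properties. For $W=W_t^\pm$, we have $|f-f(p)|\le\varepsilon$ at all points of $S$ within distance $\delta$ of $W$. Moreover,*

$$\Big|\operatorname{ave}_W(G*I_S)-\frac12\int G\Big|\le\varepsilon\int G$$

*for every integrable $G\ge0$ that vanishes outside $\{t<\|u\|\le\delta\}$ and has the symmetry required in* (K2).

PROOF. Near $p$, write $\partial S$ as a graph over a small $(d-1)$-dimensional ball $D$ (a point if $d=1$). Let $\theta\in(0,1/3)$. Let $W_t^\pm$ be the layers of vertical thickness $\theta t$ just outside and just inside this graph. The assertion on $f$ holds if $D$ and $\delta$ are small.

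Since $\partial S$ is compact and $C^1$, we may decrease $\delta$, depending on $\theta$, so that the following holds. If $z\in\partial S$, $\|v\|\le2\delta$ and $|\langle v,\nu(z)\rangle|>\theta\|v\|$, then $z+v\in S$ exactly when $\langle v,\nu(z)\rangle<0$.

Take $x\in W$, and let $z$ be the point of the graph on the same vertical line. Suppose that $t<\|u\|\le\delta$ and $|\langle u,\nu(z)\rangle|>3\theta\|u\|$. Since $\|x-z\|\le\theta\|u\|$, the criterion applies to both vectors $x-z\pm u$. It shows that exactly one of $x+u$ and $x-u$ lies in $S$. As $G$ is even,

$$\Big|G*I_S(x)-\frac12\int G\Big|\le\frac12\int G(u)\,I\{|\langle u,\nu(z)\rangle|\le3\theta\|u\|\}\,du.$$

For radial $G$, the right-hand side is at most $\varepsilon\int G$ once $\theta$ is small.

In the other case of (K2), average over $D$. For a unit vector $e$, consider the proportion of $D$ on which $|\langle e,\nu\rangle|\le3\theta$. It is upper semicontinuous in $e$ and decreases to zero as $\theta\downarrow0$. By Dini's theorem it does so uniformly in $e$, and the conclusion follows. □

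Given a regular rule, put $g_n=\min\{K_n/(n\alpha_n),2\}$. If $\alpha_n=0$, put $g_n=2I\{K_n>0\}$. Truncation at 2 does not change the estimator, so

$$S_n=\{T_n>1\},\qquad T_n(x)=\sum_{i=1}^ng_n(x-X_i).$$

Define

$$M_n(s)=n\int_{\|u\|>s}g_n(u)\,du,\qquad\beta=2\|f\|_\infty\,\mu(B(0,1)).$$

By (K1), $M_n(\delta)\to0$ for every fixed $\delta>0$. The next lemma turns a small risk into constraints on $M_n$.

LEMMA 2. *Assume* (S1) *and consider a regular rule. Let $0\le s_n\le t_n$ with $0<t_n\to0$. Along any subsequence:*

(i) *if $R_n=o(e^{-\beta ns_n^d})$, then $\liminf M_n(s_n)\ge1/a_0$;*

(ii) *if $R_n=o(t_ne^{-\beta ns_n^d})$, then $\liminf M_n(s_n)\ge1/a+\frac12\liminf M_n(t_n)$;*

(iii) *if $R_n=o(t_n)$, then $\limsup M_n(t_n)\le2/b$.*

PROOF. Write $s=s_n$, $t=t_n$ and

$$\lambda(x)=n\int_{\|u\|>s}g_n(u)f(x-u)\,du.$$

We use the classical device of conditioning on an empty ball. The ball $B(x,s)$ has probability $\pi\le\beta s^d/2\le1/2$. It contains no observation with probability $(1-\pi)^n\ge e^{-\beta ns^d}$. Given that it is empty, $T_n(x)$ has mean $\lambda(x)/(1-\pi)$. Markov's inequality therefore gives

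$$P\{x\notin S_n\}\ge e^{-\beta ns^d}\Big(1-\frac{\lambda(x)}{1-\beta s^d}\Big).$$

Integrating over a set $W\subset S$, which may depend on $n$, we find that

$$R_n=o\big(\mu(W)e^{-\beta ns^d}\big)\quad\text{implies}\quad\liminf\operatorname{ave}_W\lambda\ge1.\tag{4}$$

For (i), fix $\varepsilon>0$. Choose a ball $W\subset S$ and $\delta>0$ such that $f\le a_0+\varepsilon$ within distance $\delta$ of $W$. On $W$ we have

$$\lambda\le(a_0+\varepsilon)M_n(s)+\|f\|_\infty M_n(\delta).$$

Apply (4) and let $\varepsilon\to0$.

For (ii), use Lemma 1 at a point $p\in\partial S$ with $f(p)=a$, and take $W=W_t^-$. Splitting the integral at radii $t$ and $\delta$ gives

$$\operatorname{ave}_W\lambda\le(a+\varepsilon)\big[M_n(s)-M_n(t)+(\tfrac12+\varepsilon)M_n(t)\big]+\|f\|_\infty M_n(\delta).$$

By (4),

$$M_n(s)\ge\frac1{a+\varepsilon}+\Big(\frac12-\varepsilon\Big)M_n(t)-o(1).$$

Now let $\varepsilon\to0$.

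For (iii), suppose that $\limsup M_n(t)>m>2/b$. Choose $\varepsilon,\eta>0$ with $(b-\varepsilon)(\frac12-\varepsilon)m=1+2\eta$ and $\varepsilon<1/2$. Use Lemma 1 at a point $p\in\partial S$ with $f(p)=b$. For infinitely many $n$, there is a multiple $G\le g_n$ of $g_nI\{t<\|u\|\le\delta\}$ with $n\int G=m$. Put

$$T'(x)=\sum_iG(x-X_i)\le T_n(x).$$

The function $ET'(x)$ is bounded by $H=m\|f\|_\infty$, and its average over $W_t^+$ is at least $1+2\eta$. Hence $ET'(x)\ge1+\eta$ on a proportion at least $\eta/H$ of $W_t^+$. Since $G\le2$, we also have $ET'(x)^2\le H^2+2H$. At those points the Cauchy–Schwarz inequality yields

$$\eta\le E\big[T'(x)I\{T'(x)>1\}\big]\le\big[(H^2+2H)\,P\{x\in S_n\}\big]^{1/2}.$$

Thus $R_n\ge ct$ for infinitely many $n$, a contradiction. □

PROOF OF THEOREM 1. (a) Suppose that $R_n=o(r_k)$ along a subsequence. Put $\sigma_j=(2d\beta)^{-1/d}r_j$, so that

$$e^{-\beta n\sigma_j^d}=L_{j-1}^{-1/(2d)}.$$

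Since $r_k=o(n^{-1/(2d)})$, Lemma 2(i) gives $\liminf M_n(\sigma_1)\ge m_1$. For $2\le j\le k$, the quantity

$$\sigma_{j-1}e^{-\beta n\sigma_j^d}=c\,n^{-1/d}L_{j-1}^{1/(2d)}$$

is of larger order than $r_k$. Lemma 2(ii) and induction give $\liminf M_n(\sigma_j)\ge m_j$. In particular, $\liminf M_n(\sigma_k)\ge m_k>2/b$. This contradicts Lemma 2(iii).

(b) and (c). Fix a smooth, radially nonincreasing probability density $U$ that is positive exactly on the open unit ball. Let $\Phi(v)=\int_{u_1>v}U$. Then $\Phi$ is nonincreasing, $\Phi(-v)=1-\Phi(v)$, $\Phi(1)=0$, and

$$\Phi(v)\le\tfrac12-c\min(v,1)\quad(v\ge0),\qquad\Phi(v/2)-\Phi(v)\ge cv\quad(0\le v\le1).\tag{5}$$

Let $x^*$ be a point of $S$ nearest to $x$. Uniformly in $x$,

$$\big|U_s*f(x)-f(x^*)\,\Phi(\tau(x)/s)\big|\le\omega(s),\tag{6}$$

where $\omega(s)\downarrow0$ as $s\downarrow0$, and $\omega(s)=O(s)$ under (S2). We take $\omega$ to dominate the modulus of continuity of $f$ on $S$.

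For $|\tau(x)|\ge s$, (6) follows from continuity. For $|\tau(x)|<s$, compare $S$ with its tangent half-space at a boundary point nearest to $x$. This half-space has mass $\Phi(\tau(x)/s)$ under $U_s(x-\cdot)$. Inside $B(x,s)$ it differs from $S$ by a set of measure $o(s^d)$, uniformly in $x$, and of measure $O(s^{d+1})$ under (S2). This proves (6).

*The kernel.* In both cases $m_{k-1}<2/a$, so (3) shows that $w_j=m_j-m_{j-1}>0$ for $1\le j<k$. Put $w_k=2/a_0$. For constants $q\ge3$ and $A$ to be chosen, define

$$nh_j^d=L_j^q\quad(1\le j<k),\qquad nh_k^d=AL_k,$$

$$G_n=(1+\eta)\sum_{j=1}^kw_jU_{h_j},\qquad\hat G_n(x)=\frac1n\sum_{i=1}^nG_n(x-X_i).$$

In case (b), take $q=3$ and a fixed $\eta>0$ with $(1+\eta)bm_{k-1}/2\le1-2\eta$. In case (c), where necessarily $k\ge2$, take $\eta=L_{k-1}^{1-q/2}$. In both cases,

$$\omega(h_1)=o(\eta),\qquad\eta^2nh_j^d\ge L_j^2\quad(1\le j<k).\tag{7}$$

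We prove that $R_n=O(r_k)$ for every random set $S_n$ satisfying

$$\{\hat G_n>1+\eta/4\}\subset S_n\subset\{\hat G_n>1-\eta/4\}\cup\{\tau\le1/n\}.\tag{8}$$

This includes the regular rule $K_n=G_n/\int G_n$, $\alpha_n=1/\int G_n$.

The strip $\{|\tau|<h_k\}$ has measure $O(r_k)$. We divide its complement into the zones $Z_j=\{h_j\le|\tau|<h_{j-1}\}$, $1\le j\le k$, where $h_0=\infty$.

*Points inside $S$.* Let $x\in Z_j\cap S$ with $j<k$, and keep only the first $j$ terms of $G_n$. By (6), the resulting part of $\hat G_n(x)$ has mean at least

$$(1+\eta)f(x)\big(w_j+m_{j-1}/2\big)-o(\eta).$$

For $j=1$ we have $f(x)w_1\ge1$. For $j\ge2$ we have $w_j+m_{j-1}/2=1/a$ and $f(x)\ge a-\omega(h_1)$. So the mean is at least $1+\eta/2$. The summands lie in $[0,C/(nh_j^d)]$, and their total variance is at most $C/(nh_j^d)$. Bernstein's inequality and (7) give

$$P\{x\notin S_n\}\le\exp(-cL_j^2).$$

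For $x\in Z_k\cap S$, keep only the last term, whose mean is at least 2. Then $P\{x\notin S_n\}\le\exp(-cAL_k)$, with $c$ independent of $A$.

*Points outside $S$.* On $Z_1\setminus S$ we have $\hat G_n=0$. For $x\in Z_j\setminus S$ with $2\le j\le k$, only the first $j-1$ terms contribute. By (5) and (6),

$$E\hat G_n(x)\le(1+\eta)f(x^*)\Big[\frac{m_{k-1}}2-c\min\Big(\frac{\tau(x)}{h_{k-1}},1\Big)\Big]+o(\eta).$$

In case (b) this is at most $1-\eta$. In case (c) we have $m_{k-1}/2=1/b$, so it is at most $1-\eta$ except on

$$E_n=\{x:\ 0<\tau(x)<C\eta h_{k-1},\ f(x^*)>b-C\eta\}.$$

Put $\gamma=0$ if $d\ge3$. Normal coordinates along $\partial S$ give

$$\mu(E_n)=O(\eta^{1+\gamma}h_{k-1})=O\big(n^{-1/d}L_{k-1}^{(1+\gamma)(1-q/2)+q/d}\big).$$

Since $(1+\gamma)/2>1/d$, a large $q$ makes this $O(n^{-1/d})$. At the remaining points of $Z_j\setminus S$, the summands are at most $C/(nh_{j-1}^d)$. Bernstein's inequality and (7) give

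$$P\{x\in S_n\}\le\exp(-cL_{j-1}^2).$$

*Summation.* Choose $A$ large. All the error probabilities obtained on $Z_j$ are then at most $e^{-qL_j}=L_{j-1}^{-q}$. Also $\mu(Z_1\cap S)=O(1)$, while $\mu(Z_j)=O(n^{-1/d}L_{j-1}^{q/d})$ for $j\ge2$. Each zone therefore contributes $O(n^{-1/d})$ to the risk, and $R_n=O(r_k)$. □

REMARKS. (a) Let $S$ be the unit ball, $d\ge2$, and let $f(x)$ be proportional to $1+\zeta x_1$ on $S$, with $0<\zeta<1$. Then $\rho=(1+\zeta)/(2\zeta)$, and the conditions in (c) hold. Among all local rules with even nonnegative kernels, the optimal rate is:

| Slope | Optimal rate |
|---|---|
| $1/3<\zeta<1$ | $(\log n/n)^{1/d}$ |
| $1/7<\zeta\le1/3$ | $(\log\log n/n)^{1/d}$ |
| $1/15<\zeta\le1/7$ | $(\log\log\log n/n)^{1/d}$ |

The pattern continues indefinitely as $\zeta\to0$.

(b) The lower bound holds at each individual density, even for a rule designed with full knowledge of $f$. The rule in part (b) uses much less. It works for every density satisfying (S1) with $f\ge a_0$ on $S$ and $a\le f\le b$ on $\partial S$.

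**2.2. Fixed kernels.** We now return to the usual form $K_n=K_{h_n}$. The familiar kernels cannot use the level to improve the rate, but this is not a consequence of fixing the kernel.

THEOREM 2. *Assume* (S1).

(a) *Let $a<b$. Let $K$ be a radially nonincreasing probability density such that, for some $\theta<1$ and all large $s$,*

$$\int_{\|u\|>2s}K\le\theta\int_{\|u\|>s}K.\tag{9}$$

*Then $\liminf R_n/r_1>0$ for all $h_n\to0$ and $\alpha_n\ge0$ satisfying* (K1).

(b) *There is a bounded, continuous, radially nonincreasing probability density $K$, depending only on $d$, with the following property. Whenever the hypotheses of Theorem* 1(b) *or* 1(c) *hold, there are $h_n\to0$ and $\alpha_n\to0$ for which $(K_{h_n},\alpha_n)$ is regular and $R_n=O(r_k)$.*

Condition (9) covers compactly supported, Gaussian and Student kernels.

PROOF. (a) Suppose that $R_n=o(r_1)$ along a subsequence. Let $t_n\to0$ with $t_n\ge cr_1$. By Lemma 2(iii), $M_n(t_n/2)$ is bounded. Since $g_n$ is radially nonincreasing and $nt_n^d\to\infty$, it follows that $g_n\to0$ uniformly outside $B(0,t_n)$. The truncation is thus inactive there, and

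$$M_n(t_n)=\alpha_n^{-1}\int_{\|u\|>t_n/h_n}K,\tag{10}$$

where $0/0=0$. Passing to a further subsequence, we may assume that either $h_n=o(r_1)$ or $h_n\ge cr_1$.

In the first case, Lemma 2(i) gives $\liminf M_n(\sigma_1)\ge1/a_0$, with $\sigma_1$ as in the proof of Theorem 1(a). By (9) and (10), $\liminf M_n(2^{-i}\sigma_1)\ge\theta^{-i}/a_0$ for every fixed $i$. For large $i$ this contradicts Lemma 2(iii).

In the second case, we may also assume that $1/\alpha_n\to m\in[0,\infty]$. Take $t_n=\varepsilon h_n$ with $\varepsilon$ small, and put $Q=\int_{\|u\|>\varepsilon}K>0$. Lemma 2(iii) and (10) give $Qm\le2/b$. Since $M_n(0)\le1/\alpha_n$, Lemma 2(ii) with $s_n=0$ gives $m\ge1/a+Qm/2$. Letting $\varepsilon\to0$, we obtain $2/a\le m\le2/b$. This contradicts $a<b$.

(b) List as $H_1,H_2,\dots$ all finite sums $\sum_jw_jU_{h_j}$ with positive rational $w_j$ and rational $h_j\in(0,1]$, repeating each sum infinitely often. Choose positive numbers $\varepsilon_l\to0$ such that

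$$\sum_{i>l}\varepsilon_i(\|H_i\|_\infty+\|H_i\|_1)\le\varepsilon_l/l\qquad(l\ge1).$$

Multiply them by a common constant so that

$$K(u)=\sum_{i\ge1}\varepsilon_i\,(i!)^{-d}H_i(u/i!)$$

has integral one. The series converges uniformly.

Let $G_n$ be the kernel in the proof of Theorem 1. Choose $l=l(n)\ge n$ such that $\|H_l-G_n\|_\infty\le1/n$ and the support of $H_l$ has at most twice the radius of that of $G_n$. Take bandwidth $h_n=1/l!$ and level $\alpha_n=\varepsilon_l$.

Then $K_{h_n}/\alpha_n$ is the sum of $H_l$ and two nonnegative functions. The first comes from the indices $i<l$ and vanishes outside $B(0,1/l)$. The second comes from the indices $i>l$, and its supremum and integral are at most $1/l$. Hence (K1) holds. Since $1/n=o(\eta)$, so does (8). □

The kernel in (b) has no practical interest. It shows only that the rates of Theorem 1 belong to the original form of the estimator.

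## 3. Convergence rates with signed kernels.

The recursion (2) arises because a nonnegative kernel responds to a boundary in proportion to the local value of $f$. A kernel of total mass zero can change sign at the boundary whatever that value is. This is the zero-crossing principle of Marr and Hildreth (1980). Adding a large multiple of such a kernel to an ordinary one removes all the logarithms of Theorem 1.

Put

$$\psi_n=n^{-1/2}\quad\text{if }d=2,\qquad\psi_n=(\log n/n)^{2/(d+2)}\quad\text{if }d\ge3.$$

Then $\psi_n=o(r_k)$ for every $k$, and the gain is polynomial when $d\ge3$.

THEOREM 3. *Assume* (S1), (S2) *and $d\ge2$, and fix $0<\alpha<a_0$. There are smooth radial signed kernels $K_n$, with $\int K_n=1$ and supports shrinking to the origin, and a constant $A$, such that $S_n=\{\hat f_n>\alpha\}$ satisfies*

$$P\big\{S_n\Delta S\subset\{|\tau|<A\psi_n\}\big\}\ge1-n^{-2}$$

*for large $n$. Consequently, $R_n=O(\psi_n)$ and $d_H(S_n,S)=O(\psi_n)$ a.s.*

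PROOF. If $d\ge3$, let $h=(\log n/n)^{1/(d+2)}$ and $J=\{h\}$. If $d=2$, let $h=n^{-1/3}$ and let $J$ consist of the numbers $2^{-i}h$, $i\ge0$, that are at least $n^{-2/5}$. Write $N=\#J$, which is of order $\log n$ when $d=2$. For a small constant $\varepsilon>0$, put

$$\Lambda=\frac{\varepsilon}{N\psi_n},\qquad K_n=U_h+\Lambda\sum_{s\in J}s\,(U_s-U_{2s}).$$

Fix $\kappa>0$ with $3\kappa<\min(\alpha,a_0-\alpha)$.

*The mean.* Define

$$\Psi(t)=\Phi(t/h)-\Lambda\sum_{s\in J}s\,\big[\Phi(t/(2s))-\Phi(t/s)\big].$$

By (6), and since $\Lambda h^2\le\varepsilon$, we have for small $\varepsilon$

$$\sup_x\big|E\hat f_n(x)-f(x^*)\Psi(\tau(x))\big|\le C(h+\Lambda h^2)\le\kappa.\tag{11}$$

For $t\ge h$ we clearly have $\Psi(t)\le0$. For $0\le t\le h$, (5) gives

$$\Psi(t)\le\tfrac12-c\Lambda t\,\#\{s\in J:s\ge t\}.$$

If $A\psi_n\le t\le\min J$, the subtracted term is at least $c\varepsilon A$. If $\min J<t\le h$, which can occur only for $d=2$, it is at least $c\Lambda n^{-2/5}\to\infty$. Choose $A=1/(2c\varepsilon)$. Since $\Psi(-t)=1-\Psi(t)$, we obtain

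$$\Psi(t)\le0\quad(t\ge A\psi_n),\qquad\Psi(t)\ge1\quad(t\le-A\psi_n).\tag{12}$$

*The fluctuations.* The kernel vanishes outside $B(0,2h)$. On that ball,

$$|K_n(u)|\le Ch^{-d}+C\varepsilon h^{-d-1}\qquad(d\ge3),$$

$$|K_n(u)|\le Ch^{-2}+\frac{C\Lambda}{\max(\|u\|,n^{-2/5})}\qquad(d=2).$$

In both cases, for large $n$ and with $C$ independent of $\varepsilon$,

$$\|K_n\|_2^2\le C\varepsilon^2n/\log n,\qquad\|K_n\|_\infty=o(n/\log n).$$

Bernstein's inequality gives, for each $x$,

$$P\{|\hat f_n(x)-E\hat f_n(x)|>\kappa\}\le2n^{-c/\varepsilon^2}.$$

The functions $\hat f_n$ and $E\hat f_n$ vanish outside a fixed bounded set and have Lipschitz constants $O(n^2)$. Apply the last bound on a grid of mesh $n^{-3}$ in that set, which has $O(n^{3d})$ points. For small $\varepsilon$, we obtain $\|\hat f_n-E\hat f_n\|_\infty\le2\kappa$ with probability at least $1-n^{-2}$.

On this event, (11) and (12) show that $\hat f_n\le3\kappa<\alpha$ where $\tau\ge A\psi_n$. They also show that $\hat f_n\ge a_0-3\kappa>\alpha$ where $\tau\le-A\psi_n$. This is the required inclusion.

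The bound on $R_n$ follows because $S_n$ lies in a fixed bounded set. By (S2), every point of $S$ is within distance $A\psi_n$ of $\{\tau\le-A\psi_n\}$. The Borel–Cantelli lemma then gives the bound on $d_H$. □

## 4. Final remarks.

**4.1. On the assumptions.** Locality cannot be omitted from Theorem 1(a). If $S$ is the unit ball, the set $\bigcap_iB(X_i,2)$ contains $S$ and is of the form (1), with $K_n$ uniform on $B(0,2)$. It contains a point at small distance $t$ from $S$ only if the opposite cap of height $t$ is empty. Its risk is therefore $O(n^{-2/(d+1)})$. Such a rule simply encodes the shape of $S$ in the kernel.

Evenness can be omitted from the second alternative in (K2) if $f$ itself is even. In the proof of Lemma 2, average over both $W$ and $-W$. This replaces $g_n$ by its even part and leaves $M_n$ unchanged.

**4.2. Densities that are constant on the boundary.** Suppose that $a=b$. If $a_0<b/2$, Theorem 1 gives the optimal rate $r_1$. If $a_0>b/2$, then $m_j<2/b$ for all $j$, so every $r_k$ is attainable and none is optimal. The uniform density is of this second kind, which helps explain why the hierarchy is not seen in the uniform model.

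**4.3. Cases left open.** For $a<b$ and a critical index $\rho=2^{k-1}$, $k\ge2$, not covered by Theorem 1(c), we have only the lower bound $r_k$ and the upper bound $r_{k-1}$. The lower bounds concern nonrandom kernels and levels, and we do not treat data-driven choices. We also do not know whether $\psi_n$ is optimal among signed kernels.
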